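# Escaping Saddle Points in One Mini-Batch: Optimal Iteration Complexity and the Critical Batch Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Sang and Liu (2018) state that adaptive stochastic gradient Langevin dynamics with growing mini-batches reaches an approximate local minimum in $\tilde O(\epsilon^{-2}\log d)$ iterations. We give a stochastic gradient method that escapes a strict saddle point in one iteration and finds an $\epsilon$-second-order stationary point in $O(\epsilon^{-3/2})$ iterations, independently of the dimension $d$. An iteration is one non-adaptive batch of $O(B_*)$ stochastic gradients, where $B_*=d(1+\sigma^2/\epsilon^2)$ and $\sigma$ is the noise level. We assume a Lipschitz Hessian and one noise moment of order above two. A polynomial-time version needs only finite variance, with batches larger by a factor $O(\log^3 d)$. We also prove that in high dimension every method with batch size $B$ needs $\Omega(\epsilon^{-3/2}\log(2+\min\{d,B_*/B\}))$ iterations, even under additive Gaussian noise. Thus the iteration count is optimal, and $B_*$ is the smallest batch size that attains it, both up to constant factors.

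## 1 Introduction

**Background and motivation:** Many learning problems ask us to minimize a smooth non-convex function $f$ on $\mathbb R^d$ using only unbiased estimates $G(x)$ of $\nabla f(x)$. A small gradient does not exclude a saddle point, so the usual target is a point where the Hessian is also almost positive semidefinite. The gradients in a mini-batch can be evaluated in parallel. It is therefore natural to ask how few iterations suffice, and how large the batches must be.

Sang and Liu (2018) study the ASGLD iteration
$$x_{k+1}=x_k-\eta D_{k-1}^{-\alpha/2}G(x_k)+\sqrt{2\eta}\,D_{k-1}^{-\beta/2}\zeta_k ,$$
where $\zeta_k$ is Gaussian and the diagonal matrix $D_k$ accumulates squared gradients. Their main theorem states that it needs $\tilde O(\epsilon^{-2}\log d)$ iterations with linearly growing batches, of which $O(\log d)$ are spent at each saddle point. Jin et al. (2021) prove $\tilde O(\epsilon^{-2})$ iterations for sub-Gaussian noise and batch size $B_*=d(1+\sigma^2/\epsilon^2)$. Methods with access to the Hessian need only $O(\epsilon^{-3/2})$ iterations.

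**Our approach and contributions:** We show that a batch of size $O(B_*)$ already determines the entire Hessian to the accuracy that a second-order method needs. Like ASGLD, we use Gaussian perturbations and a matrix of gradient second moments. We put the perturbations *inside* the batch, so that it samples many points around the iterate.

The difficulty is anisotropic noise. If all the noise lies along one direction, the usual Gaussian estimate of the Hessian has one very noisy row, and averaging it out takes order $d^2\sigma^2/\epsilon^2$ samples. However, each off-diagonal entry of a symmetric matrix can be read from either of two rows. We use the second-moment matrix to rank directions by their noise, read each entry from the quieter row, and mirror it. This saves a factor $d$, although the noise law is unknown and may vary arbitrarily with the query point. We call the method *adaptive mirrored trust region* (AMTR). Our results are the following.

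- **Hessian estimation.** One batch of $O(B_*)$ stochastic gradients estimates the Hessian to accuracy $O(\sqrt\epsilon)$ in operator norm (Theorem 4.1).
- **Escape and convergence.** AMTR escapes a strict saddle point in one iteration and converges in $O(\epsilon^{-3/2})$ iterations (Theorems 4.3 and 4.4). None of $f$, $\nabla f$ and $G$ needs to be Lipschitz.
- **Optimality.** In high dimension, no method needs fewer iterations, and no method attains this count with batches of size $o(B_*)$ (Theorem 4.6). Both statements are up to constant factors.

Section 2 discusses earlier work. Section 3 defines the method, Section 4 states the results, and Section 5 concludes. All proofs are in the appendices.

## 2 Related work

Cubic regularization takes $O(\epsilon^{-3/2})$ iterations (Nesterov and Polyak, 2006). With exact gradients, each Hessian can be replaced by $O(d)$ finite differences (Cartis et al., 2012). H. Zhou et al. (2025) show that $\Omega(\epsilon^{-3/2})$ rounds are needed even with polynomially many queries per round. Their bound does not identify the batch size at which this rate becomes attainable.

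With one exact gradient per iteration, Zhang and Li (2021) obtain $\tilde O(\epsilon^{-7/4}\log d)$. The exponent $7/4$ is optimal in high dimension (D. Zhou, 2026; H. Zhang et al., 2026). That lower bound also covers any method whose whole batch is taken at one point, including ASGLD. Spreading the batch is therefore essential.

With noise, Cutkosky and Mehta (2020) find a point of small gradient from $O(\epsilon^{-7/2})$ samples. Fang et al. (2019) obtain second-order stationarity from $\tilde O(\epsilon^{-7/2})$ samples when each stochastic gradient is Lipschitz. Without that assumption, the best published guarantee we know is that of Jin et al. (2021). Table 1 compares these results.

**Table 1.** Complexity of finding an $\epsilon$-second-order stationary point.

| Method | Iterations | Batch size | Oracle |
|---|---|---|---|
| Nesterov and Polyak (2006) | $O(\epsilon^{-3/2})$ | 1 | exact Hessian |
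| Zhang and Li (2021) | $\tilde O(\epsilon^{-7/4}\log d)$ | 1 | exact gradient |
| Fang et al. (2019) | $\tilde O(\epsilon^{-7/2})$ | 1 | Lipschitz stochastic gradient |
| Sang and Liu (2018), as stated | $\tilde O(\epsilon^{-2}\log d)$ | $O(k)$ at step $k$ | sub-Gaussian noise |
| Jin et al. (2021) | $\tilde O(\epsilon^{-2})$ | $O(B_*)$ | sub-Gaussian noise |
| **AMTR-S** | $O(\epsilon^{-3/2})$ | $O(B_*)$ | a moment of order $p>2$ |
| **AMTR-L** | $O(\epsilon^{-3/2})$ | $O(B_*\log^3d)$ | finite variance |
| **Lower bound** | $\Omega(\epsilon^{-3/2}\log(2+\min\{d,B_*/B\}))$ | $B$ | additive Gaussian noise |

The batches of Sang and Liu carry no factor $d$, whereas ours do. We list their rate "as stated" and use none of their results, for two reasons. The proof of their Theorem 4.1 applies the upper bound $v^\top Dv\le \mathrm{Tr}(D)\|v\|^2$ to a term with a negative sign. Also, their variant ASG never leaves an exact saddle point when $G=\nabla f$, although their escape theorem covers this case.

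Several of our tools have precedents. Gaussian Hessian estimators appear in Balasubramanian and Ghadimi (2018) and, for parallel convex optimization, in Jambulapati et al. (2024). Our second-moment matrix is modeled on full-matrix AdaGrad (Duchi et al., 2011). Powell and Toint (1979) use symmetry to save gradient differences for sparse Hessians. We use directional clipping in the spirit of Catoni and Giulini (2017), the margin argument of Langford and Shawe-Taylor (2002), and the fixed-radius trust-region analysis of Shen et al. (2019).

Our lower bound uses the spiked Wigner model of Simchowitz et al. (2018), who treat batches of exact matrix-vector products. It also uses a round-by-round information recursion as in Price and Woodruff (2013), and a chain of hidden directions as in Carmon et al. (2020) and Arjevani et al. (2020). To our knowledge, the mirrored estimator, the noisy version of the recursion, and the construction that charges its cost at every link of the chain are new.

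## 3 The adaptive mirrored trust-region framework

**Notation:** We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $e_i$ for the coordinate vectors. Let $\mathrm{clip}_\tau(t)=\max\{-\tau,\min\{t,\tau\}\}$ and $\ell=\log(3d)$. The letters $c,C$ denote positive absolute constants that may change between lines. The constants $\rho$ and $\sigma$ are those of Assumptions 1 and 2 below.

In one *iteration with batch size $B$*, an algorithm chooses at most $B$ points, possibly with repetitions. It then receives an independent stochastic gradient at each.

**Algorithm 1 (AMTR).** The inputs are $x_0$, a radius $r>0$, and integers $K,n$. Put $h=r/\sqrt d$ and $m=\lceil 1+\sigma^2/(\rho^2r^4)\rceil$. Let $\bar G$ denote an average of $m$ stochastic gradients. For $k=0,\dots,K-1$, set $x=x_k$ and do the following.

1. Draw independent $u_1,\dots,u_{2n}\sim N(0,I)$. In one batch, evaluate $\bar G$ at $x$, at all $x\pm re_i$, and at all $x\pm hu_i$.
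2. Let $H_0$ be the symmetric part of the matrix with columns $(\bar G(x+re_i)-\bar G(x-re_i))/(2r)$. Form the residuals
$$\xi_i=\frac{\bar G(x+hu_i)-\bar G(x-hu_i)}{2h}-H_0u_i .$$
3. Diagonalize $D=\frac1n\sum_{i\le n}\xi_i\xi_i^\top$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_d$. For $0\le j\le J=\lfloor\log_2d\rfloor$, let $P_j$ project onto the eigenvectors with indices in $[2^j,2^{j+1})$. Put $Q_j=P_0+\dots+P_j$.
4. From the pairs $(\xi_i,u_i)$ with $i>n$, compute blocks $\hat A_j=P_j\hat A_jQ_j$ by one of the two rules below.
5. Set $\hat H=H_0+\mathrm{Mir}(\sum_j\hat A_j)$, where
$$\mathrm{Mir}(X)=X+X^\top-\tfrac12\sum_jP_j(X+X^\top)P_j .$$
6. Set $x_{k+1}=x+s$, where $s$ minimizes $\bar G(x)^\top s+\frac12s^\top\hat Hs$ over $\|s\|\le r$.

The output $\hat x$ is drawn uniformly from $x_1,\dots,x_K$.

The batch size is $m(1+2d+4n)$. The framework has two versions, which differ in $n$ and in Step 4.

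**Sign rule (AMTR-S).** Take $n=d$ and $\tau_j=\sqrt{d/2^j}\,(\sqrt{\lambda_{2^j}}+\rho r)$. Choose $1/4$-nets of the unit spheres in the ranges of $P_j$ and $Q_j$, each of size at most $9^{\mathrm{rank}}$. For $a$ in the first net and $b$ in the second, let
$$\hat m_j(a,b)=\sqrt{\frac\pi2}\;\frac1n\sum_{i>n}\mathrm{clip}_{\tau_j}(a^\top\xi_i)\,\mathrm{sign}(b^\top u_i).$$
Let $\hat A_j$ minimize $\max_{a,b}|a^\top Xb-\hat m_j(a,b)|$ over matrices $X=P_jXQ_j$.

**Linear rule (AMTR-L).** Take $n=\lceil d\ell^3\rceil$ and $T_j=\rho r\sqrt{nd/2^j}$, and let
$$\hat A_j=\frac1n\sum_{i>n}\mathbf 1\{\|\xi_i\|\le T_j\}\,P_j\xi_iu_i^\top Q_j .$$

The sign rule gives the sharp batch size, but it solves exponentially large linear programs. An iteration of AMTR-L needs only matrix products, an eigendecomposition and a standard trust-region subproblem.

## 4 Main theoretical results

### 4.1 Convergence analysis

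**Assumption 1.** The function $f$ is $C^2$, its Hessian is $\rho$-Lipschitz, and $f(x_0)-\inf f\le\Delta$.

**Assumption 2.** Each query at $x$ returns a fresh sample $G(x)$ whose law depends only on $x$. It satisfies $\mathbb EG(x)=\nabla f(x)$ and $\mathbb E\|G(x)-\nabla f(x)\|^p\le\sigma^p$. We take $p=2$ for AMTR-L, and any fixed $p\in(2,4]$ for AMTR-S.

The sub-Gaussian hypothesis of Sang and Liu implies the moment condition with $p=4$.

**Definition 1.** A point $x$ is an *$\epsilon$-second-order stationary point* if $\|\nabla f(x)\|\le\epsilon$ and $\lambda_{\min}(\nabla^2f(x))\ge-\sqrt{\rho\epsilon}$.

All our upper bounds follow from one estimate. For an iteration started at $x$, define
$$\mathcal E=\|\bar G(x)-\nabla f(x)\|+r\|\hat H-\nabla^2f(x)\|+\rho r^2 .$$

**Theorem 4.1.** *Under Assumptions 1 and 2, $\mathbb E\,\mathcal E\le C_*\rho r^2$ for every $x$, $r$ and $d$. The constant $C_*\ge1$ is absolute for AMTR-L and depends only on $p$ for AMTR-S.*

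**Theorem 4.2.** *Under Assumptions 1 and 2, the output of Algorithm 1 satisfies*
$$\mathbb E\max\{\|\nabla f(\hat x)\|,\,-r\lambda_{\min}(\nabla^2f(\hat x))\}\le\frac{2\Delta}{Kr}+3C_*\rho r^2 .$$

### 4.2 Saddle point escape time analysis

**Definition 2.** A point $x$ is a *$\gamma$-strict saddle point* if $\lambda_{\min}(\nabla^2f(x))\le-\gamma<0$.

As in Sang and Liu, escape means a decrease of the expected objective value.

**Theorem 4.3.** *Under Assumptions 1 and 2, if $x_k$ is a $\gamma$-strict saddle point and $r\le\gamma/(6C_*\rho)$, then*
$$\mathbb E[f(x_{k+1})\mid x_k]\le f(x_k)-\gamma r^2/4 .$$

For the main result, put
$$\mathcal N=\lceil\Delta\sqrt\rho\,\epsilon^{-3/2}\rceil,\qquad B_*=d(1+\sigma^2/\epsilon^2).$$

**Theorem 4.4.** *Under Assumptions 1 and 2, take $r=\sqrt{\epsilon/\rho}/(50C_*)$ and $K=\lceil\Delta/(\rho r^3)\rceil=O(\mathcal N)$. Then $\hat x$ is an $\epsilon$-second-order stationary point with probability at least $9/10$. The batch size is $O(B_*)$ for AMTR-S and $O(B_*\ell^3)$ for AMTR-L.*

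In particular, such a point is not a $\gamma$-strict saddle point once $\epsilon<\gamma^2/\rho$. Splitting a batch over several iterations covers other schedules.

**Proposition 4.5.** *Under the assumptions for AMTR-S, the same guarantee is attained in $O(\mathcal N\lceil B_*/B\rceil)$ iterations with any fixed batch size $B$. With batch sizes $B_k=k$, it is attained in $O(\mathcal N+\sqrt{\mathcal NB_*})$ iterations.*

For fixed $\Delta,\rho,\sigma$, the total number of samples is $O(d\epsilon^{-7/2})$, against $\tilde O(d\epsilon^{-4})$ in Jin et al. (2021). The saving in iterations therefore costs no extra samples relative to their bound.

### 4.3 Lower bound analysis

**Theorem 4.6.** *There are absolute constants $c,C>0$ with the following property. Let $\Delta,\rho,\epsilon,\sigma>0$ and $B\ge1$, and suppose that $\mathcal N\ge C$ and $d\ge C\mathcal N\log(2dB)$. Consider any randomized algorithm with batch size $B$ that runs for*
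$$K\le c\,\mathcal N\log\bigl(2+\min\{d,B_*/B\}\bigr)$$
*iterations. There is an $f$ satisfying Assumption 1 such that, with the oracle $G(x)=\nabla f(x)+N(0,\frac{\sigma^2}{2d}I)$, the output is an $\epsilon$-second-order stationary point with probability at most $1/10$. Moreover, $f$ is $C\epsilon\sqrt{\mathcal N}$-Lipschitz and $\nabla f$ is $C\sqrt{\rho\epsilon}$-Lipschitz.*

We make three remarks, all for the range of dimensions in the theorem.

i) The oracle satisfies Assumption 2 with $p=4$, and the instance satisfies Assumptions 1–3 of Sang and Liu. Since the noise is additive, assuming Lipschitz stochastic gradients does not avoid the bound.

ii) For $p>2$ and $B\ge B_*$, the optimal number of iterations is $\Theta(\mathcal N)$. Conversely, if a method needs only $L\mathcal N$ iterations and $d>e^{L/c}$, then $B\ge e^{-L/c}B_*$. In this sense $B_*$ is the critical batch size.

iii) If $B\le B_*/d^{\delta}$ for a fixed $\delta>0$, then $\Omega(\mathcal N\log d)$ iterations are necessary.

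## 5 Conclusion

One mini-batch of $O(d(1+\sigma^2/\epsilon^2))$ stochastic gradients can replace an exact Hessian. This yields the optimal count of $\Theta(\epsilon^{-3/2})$ iterations, and no batch size of smaller order does. These results measure access to the oracle, and both versions of AMTR store a $d\times d$ matrix. We have not removed the factor $\log^3d$ from the batch size of the polynomial-time, finite-variance version. The exact iteration complexity for $B\ll B_*$ is also not determined here.

## A Preliminaries

We use the following standard facts.

**(F1) Donsker–Varadhan.** $\mathbb E_Pg\le \mathrm{KL}(P\|Q)+\log\mathbb E_Qe^g$. In particular, $P(E)\log(1/Q(E))\le\mathrm{KL}(P\|Q)+\log2$ for every event $E$.

**(F2) Bernstein's inequality with a union bound.** Consider $M$ averages, each of $n$ i.i.d. variables bounded by $\tau$ in absolute value and with second moment at most $v$. The largest deviation from the mean has $L^2$ norm at most $C(\sqrt{v\log(2M)/n}+\tau\log(2M)/n)$.

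**(F3) Tropp (2012).** Independent bounded symmetric matrices satisfy $\mathbb E\,\mathrm{Tr}\exp(\sum Y_i)\le\mathrm{Tr}\exp(\sum\log\mathbb Ee^{Y_i})$.

**(F4) Tropp (2016).** Independent centered $d\times d$ matrices satisfy
$$\mathbb E\Bigl\|\sum Y_i\Bigr\|^2\le C\ell\max\Bigl\{\Bigl\|\sum\mathbb EY_iY_i^\top\Bigr\|,\Bigl\|\sum\mathbb EY_i^\top Y_i\Bigr\|\Bigr\}+C\ell^2\,\mathbb E\max_i\|Y_i\|^2 .$$

**(F5) Concentration.** A uniform unit vector $w\in\mathbb R^k$ satisfies $\mathbb P(|w^\top y|\ge t\|y\|)\le2e^{-kt^2/2}$ for fixed $y\ne0$. A $k\times k$ matrix of independent $N(0,1)$ entries has norm at most $3\sqrt k$ with probability at least $1-e^{-k/2}$.

Fix an iteration started at $x$, and put
$$H=\nabla^2f(x),\qquad \bar H=\mathbb E\nabla^2f(x+hu),\qquad A=\bar H-H_0,$$
$$\theta=\sqrt d\,\rho r,\qquad\theta_0^2=\theta^2+\|H-H_0\|_F^2 .$$
Then $A$ is symmetric and $\|\bar H-H\|\le\rho h\,\mathbb E\|u\|\le\rho r$. Given $H_0$, the pairs $(\xi_i,u_i)$ are i.i.d. We write $(\xi,u)$ for a fresh pair. The symbols $\mathbb E'$ and $\mathbb P'$ denote conditioning on $H_0$ and the first $n$ pairs.

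**Lemma A.1.** *We have $\mathbb E\|\bar G-\nabla f\|^p\le C(\rho r^2)^p$ at every point, $\mathbb E\theta_0^p\le C\theta^p$, and $\mathbb E\|\xi\|^p\le C\theta^p$. Every unit vector $b$ satisfies $\mathbb E'[\|\xi\|^2(1+(b^\top u)^2)]\le C\theta_0^2$.*

*Proof.* Let $\zeta_1,\dots,\zeta_m$ be the noise vectors at one point. Symmetrization and Khintchine's inequality give
$$\mathbb E\Bigl\|\sum\zeta_i\Bigr\|^p\le C\,\mathbb E\Bigl(\sum\|\zeta_i\|^2\Bigr)^{p/2}\le Cm^{p/2}\sigma^p .$$
This proves the first claim, because $\sigma/\sqrt m\le\rho r^2$.

Each column in Step 2 has Taylor error at most $\rho r/2$ and noise of $L^p$ norm at most $C\rho r$. Taking the symmetric part does not increase the Frobenius distance to $H$. Minkowski's inequality in $L^{p/2}$ gives the second claim.

Write $\xi=(H-H_0)u+\zeta$. The pair $(\zeta,u)$ is independent of $H_0$, and
$$\mathbb E[\|\zeta\|^p\mid u]^{1/p}\le\tfrac12\rho h\|u\|^2+C\rho r^2/h\le C\theta(1+\|u\|^2/d).$$
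Also $\mathbb E'\|(H-H_0)u\|^4\le3\|H-H_0\|_F^4$. The last two claims follow from Gaussian moment bounds and the Cauchy–Schwarz inequality. ∎

**Lemma A.2.** *We have $\mathbb E'[\xi u^\top]=A$. For every unit vector $b$,*
$$\bigl\|\sqrt{\pi/2}\;\mathbb E'[\xi\,\mathrm{sign}(b^\top u)]-Ab\bigr\|\le2\rho h .$$

*Proof.* By unbiasedness and the symmetry $u\mapsto-u$, we may replace $\xi$ by $h^{-1}\nabla f(x+hu)-H_0u$ in both expectations. The first claim is then Gaussian integration by parts.

For the second, write $u=tb+u'$, where $t=b^\top u$ is independent of $u'$. Up to an error of norm $\rho h^2t^2/2$,
$$\nabla f(x+hu)=\nabla f(x+hu')+ht\,\nabla^2f(x+hu')b .$$
Multiply by $\sqrt{\pi/2}\,h^{-1}\mathrm{sign}(t)$ and take expectations. The result is within $\sqrt{\pi/8}\,\rho h$ of $\mathbb E\nabla^2f(x+hu')b$, which is within $\rho h\,\mathbb E|t|\le\rho h$ of $\bar Hb$. Finally, $\sqrt{\pi/2}\,\mathbb E[u\,\mathrm{sign}(t)]=b$. ∎

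The next lemma shows that directions which look quiet in the first half of the sample are also quiet for a fresh pair.

**Lemma A.3.** *Let $n=d$ and $q=2p/(p+2)$. For $s>0$, define*
$$\Gamma(s)=\sup_{\|a\|\le1}\Bigl[\mathbb P'(|a^\top\xi|>s)-\frac4n\sum_{i\le n}\mathbf 1\{|a^\top\xi_i|>s/2\}\Bigr]\ge0 .$$
*Then $\mathbb E\Gamma(s)\le C(\rho r/s)^q$.*

*Proof.* Fix $\beta>0$, and put
$$g(w)=\frac n2\mathbb P'(|w^\top\xi|>s)-\sum_{i\le n}\mathbf 1\{|w^\top\xi_i|>s\},\qquad Z=\mathbb E_{w\sim N(0,\beta^2I)}\,e^{g(w)} .$$
A Bernoulli variable $X$ satisfies $\mathbb Ee^{-X}\le e^{-\mathbb EX/2}$. Hence $\mathbb E[Z\mid H_0]\le1$, and so $\mathbb E\log Z\le0$. By (F1), simultaneously for all $\|a\|\le1$,
$$\mathbb E_{w\sim N(a,\beta^2I)}\,g(w)\le\frac1{2\beta^2}+\log Z .$$
For fixed $v$ and $w\sim N(a,\beta^2I)$, symmetry and Markov's inequality give
$$\tfrac12\mathbf 1\{|a^\top v|>s\}\le\mathbb P_w(|w^\top v|>s)\le\mathbf 1\{|a^\top v|>s/2\}+3(2\beta\|v\|/s)^p .$$
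Use the lower bound for $v=\xi$ and the upper bound for $v=\xi_i$. This yields
$$\Gamma(s)\le\frac{12}n\sum_{i\le n}\Bigl(\frac{2\beta\|\xi_i\|}s\Bigr)^p+\frac2{n\beta^2}+\frac4n\log Z .$$
By Lemma A.1, $\mathbb E\Gamma(s)\le C(\beta\theta/s)^p+2/(d\beta^2)$. Take $\beta=d^{-1/2}(s/(\rho r))^{p/(p+2)}$. ∎

## B Proof for Theorem 4.1

Let $A_j=P_jAQ_j$ and $\delta_j=\|\hat A_j-A_j\|$. Since $A$ is symmetric, $\mathrm{Mir}(\sum_jA_j)=A$. The map $\mathrm{Mir}$ is linear and satisfies $\|\mathrm{Mir}(X)\|\le3\|X\|$. The matrices $\hat A_j-A_j$ have orthogonal ranges. Therefore
$$\|\hat H-H\|\le\rho r+3\Bigl(\sum_j\delta_j^2\Bigr)^{1/2}.$$
Lemma A.1 controls the gradient error, so it remains to prove
$$\mathbb E\Bigl(\sum_j\delta_j^2\Bigr)^{1/2}=O(\rho r).\tag{1}$$

### B.1 Proof for AMTR-S

**Step 1: one block.** Let $\mathsf h_\tau(t)=\int_0^{|t|}\min\{s/\tau,1\}\,ds$ be the Huber function. It satisfies
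$$|t-\mathrm{clip}_\tau(t)|\le\mathsf h_\tau(t),\qquad\mathrm{clip}_\tau(t)^2\le2\tau\,\mathsf h_\tau(t),\qquad\mathsf h_\tau(t)\le t^2/(2\tau).$$
Let $\eta_j$ be the supremum of $\mathbb E'\mathsf h_{\tau_j}(a^\top\xi)$ over unit vectors $a$ in the range of $P_j$. For each pair $(a,b)$ in the nets, Lemma A.2 gives
$$|\mathbb E'\hat m_j(a,b)-a^\top Ab|\le2\eta_j+2\rho h .$$

There are at most $9^{3\cdot2^j}$ pairs. By (F2) with $v=2\tau_j\eta_j$, the conditional $L^2$ norm of $\max_{a,b}|\hat m_j-\mathbb E'\hat m_j|$ is at most
$$C\Bigl(\sqrt{\tau_j\eta_j2^j/d}+\tau_j2^j/d\Bigr)\le C(\eta_j+\tau_j2^j/d).$$
The matrix $A_j$ is feasible in the definition of $\hat A_j$. Also, every $X=P_jXQ_j$ satisfies $\|X\|\le2\max_{a,b}|a^\top Xb|$ over the nets. Hence $\delta_j\le4\max_{a,b}|\hat m_j(a,b)-a^\top Ab|$, and
$$(\mathbb E'\delta_j^2)^{1/2}\le C(\eta_j+\tau_j2^j/d+\rho h).\tag{2}$$

**Step 2: bounding $\eta_j$.** For a unit vector $a$ in the range of $P_j$, we have $a^\top Da\le\lambda_{2^j}$. Moreover $\tau_j\ge\tau_j^0:=\rho r\sqrt{d/2^j}$. By the definition of $\Gamma$,
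$$\begin{aligned}\mathbb E'\mathsf h_{\tau_j}(a^\top\xi)&=\int_0^\infty\min\{s/\tau_j,1\}\,\mathbb P'(|a^\top\xi|>s)\,ds\\&\le\frac4n\sum_{i\le n}\mathsf h_{\tau_j}(2a^\top\xi_i)+R_j\le\frac{8\lambda_{2^j}}{\tau_j}+R_j,\end{aligned}$$
where $R_j=\int_0^\infty\min\{s/\tau_j^0,1\}\Gamma(s)\,ds$. Since $p>2$, we have $1<q<2$. Lemma A.3 gives
$$\mathbb ER_j\le C\Bigl(\frac1{2-q}+\frac1{q-1}\Bigr)(\rho r)^q(\tau_j^0)^{1-q}=C_p\,\rho r\,(2^j/d)^{(q-1)/2}.$$

**Step 3: summing the blocks.** Substituting the value of $\tau_j$ into (2) yields
$$(\mathbb E'\delta_j^2)^{1/2}\le C\Bigl(\sqrt{2^j\lambda_{2^j}/d}+\rho r\sqrt{2^j/d}+R_j\Bigr).$$
The eigenvalues are nonincreasing, so $\sum_j2^j\lambda_{2^j}\le2\,\mathrm{Tr}D$. Also $\mathbb E\,\mathrm{Tr}D\le Cd\rho^2r^2$ by Lemma A.1. Jensen's inequality and the triangle inequality now give
$$\mathbb E\Bigl(\sum_j\delta_j^2\Bigr)^{1/2}\le C\sqrt{\mathbb E\,\mathrm{Tr}D/d}+C_p\,\rho r\sum_{j\le J}(2^j/d)^{(q-1)/2}.$$
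The last sum is geometric and $2^J\le d$. This proves (1). ∎

### B.2 Proof for AMTR-L

Here $T_j^2=n\theta^22^{-j}$, and both $J+1$ and $\log n$ are at most $C\ell$.

**Step 1: truncated covariances.** Let $\Sigma_l=\mathbb E'[\xi\xi^\top\mathbf 1\{\|\xi\|\le T_l\}]$, which depends only on $H_0$. For $i\le n$, put $X_i=T_l^{-2}\xi_i\xi_i^\top\mathbf 1\{\|\xi_i\|\le T_l\}$. Then $0\preceq X_i\preceq I$, so $e^{-X_i}\preceq I-X_i/2$. Consequently $\log\mathbb E[e^{-X_i}\mid H_0]\preceq-\Sigma_l/(2T_l^2)$. By (F3), the variable
$$Z_l=\lambda_{\max}\Bigl(\frac{n\Sigma_l}{2T_l^2}-\sum_{i\le n}X_i\Bigr)$$
satisfies $\mathbb Ee^{Z_l}\le d$. Thus $Z=\max\{0,Z_0,\dots,Z_J\}$ has mean at most $C\ell$, and $\Sigma_l\preceq2D+2Z\theta^22^{-l}I$ for every $l$.

Put $\Theta^2=2\,\mathrm{Tr}D+2Z\theta^2$, so that $\mathbb E\Theta^2\le C\ell\theta^2$. Since $\lambda_{2^j}\le2^{-j}\mathrm{Tr}D$, every unit vector $a$ in the range of $P_j$ satisfies
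$$a^\top\Sigma_la\le\Theta^22^{-l}\qquad(l\le j).\tag{3}$$

**Step 2: bias.** By Lemma A.2,
$$\|\mathbb E'\hat A_j-A_j\|\le\sup_{a,b}\mathbb E'\bigl[|a^\top\xi|\,|b^\top u|\,\mathbf 1\{\|\xi\|>T_j\}\bigr],$$
where $a,b$ are unit vectors and $a$ is in the range of $P_j$. The event $\|\xi\|>T_0$ contributes at most $C\theta_0^2/T_0$, by Lemma A.1.

For $l<j$, let $\mu_l=\mathbb E'[\|\xi\|^2(b^\top u)^2\mathbf 1\{T_{l+1}<\|\xi\|\le T_l\}]$. Then $\sum_l\mu_l\le C\theta_0^2$. By (3) and Cauchy–Schwarz, the $l$-th shell contributes at most
$$\Theta2^{-l/2}\frac{\sqrt{\mu_l}}{T_{l+1}}=\frac{\Theta\sqrt{2\mu_l}}{\theta\sqrt n}.$$
So each block has bias at most $C(\theta_0^2+\sqrt\ell\,\Theta\theta_0)/(\theta\sqrt n)$. Another application of Cauchy–Schwarz gives
$$\mathbb E\Bigl(\sum_j\|\mathbb E'\hat A_j-A_j\|^2\Bigr)^{1/2}\le C\ell^{3/2}\theta/\sqrt n\le C\rho r .$$

**Step 3: fluctuations.** Let $Y=\mathbf 1\{\|\xi\|\le T_j\}P_j\xi u^\top Q_j$ and $U=\|Q_ju\|^2$. Conditionally, $U$ is chi-square with fewer than $2^{j+1}$ degrees of freedom, so $\mathbb E'e^{U/4}\le e^{2^j}$. With $s_j=4(2^j+\log n)$, the inequality $t_+\le4e^{t/4}$ gives $\mathbb E'(U-s_j)_+\le4/n$.

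Using Lemma A.1, (3), and $U\le s_j+(U-s_j)_+$, we obtain
$$\|\mathbb E'Y^\top Y\|\le C\theta_0^2,\qquad\|\mathbb E'YY^\top\|\le s_j2^{-j}(\Theta^2+\theta^2),$$
and, for the $n$ independent copies of $Y$,
$$\mathbb E'\max_i\|Y_i\|^2\le T_j^2(s_j+4)\le2n\theta^2s_j2^{-j}.$$
Centering does not increase the first two quantities, and it multiplies the third by at most 4. Since $\sum_js_j2^{-j}\le C\ell$, (F4) gives
$$\sum_j\mathbb E'\|\hat A_j-\mathbb E'\hat A_j\|^2\le\frac Cn\bigl(\ell^2\theta_0^2+\ell^2\Theta^2+\ell^3\theta^2\bigr).$$
The right side has mean at most $C\ell^3\theta^2/n\le C\rho^2r^2$. Together with Step 2, this proves (1). ∎

## C Proofs for Theorems 4.2–4.4 and Proposition 4.5

By the trust-region optimality conditions (Moré and Sorensen, 1983), there is $\lambda\ge0$ such that
$$(\hat H+\lambda I)s=-\bar G(x),\qquad\hat H+\lambda I\succeq0,\qquad\lambda(r-\|s\|)=0 .$$
The model value is therefore $-\frac12s^\top(\hat H+\lambda I)s-\frac\lambda2\|s\|^2\le-\lambda r^2/2$. Taylor's theorem gives
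$$f(x+s)-f(x)\le-\lambda r^2/2+r\mathcal E,\tag{4}$$
$$\max\{\|\nabla f(x+s)\|,\,-r\lambda_{\min}(\nabla^2f(x+s))\}\le\lambda r+\mathcal E .\tag{5}$$

**Theorem 4.2.** By (4), the right side of (5) is at most $\frac2r(f(x)-f(x+s))+3\mathcal E$. Average over the $K$ iterations, telescope, and apply Theorem 4.1. ∎

**Theorem 4.3.** We have $\lambda\ge-\lambda_{\min}(\hat H)\ge\gamma-\mathcal E/r$. By (4) and Theorem 4.1, the expected change of $f$ is at most $-\gamma r^2/2+\frac32C_*\rho r^3\le-\gamma r^2/4$. ∎

**Theorem 4.4.** The bound in Theorem 4.2 is at most $5C_*\rho r^2$. By Markov's inequality, with probability at least $9/10$ we have both $\|\nabla f(\hat x)\|\le50C_*\rho r^2\le\epsilon$ and $-\lambda_{\min}(\nabla^2f(\hat x))\le50C_*\rho r=\sqrt{\rho\epsilon}$. The batch sizes follow from $m=O(1+\sigma^2/\epsilon^2)$. ∎

**Proposition 4.5.** Spread each batch over $O(\lceil B_*/B\rceil)$ iterations. If $B_k=k$, wait for $k_0=\lceil\sqrt{\mathcal NB_*}\rceil$ iterations and then use $B=k_0$. ∎

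## D Proof for Theorem 4.6

Notation in this appendix is independent of Appendices A–C, and we call iterations *rounds*. We first bound the time needed to find one hidden eigenvector. We then build a function on which this task must be solved $N\asymp\mathcal N$ times in sequence.

Fix an even $C^\infty$ function $\psi$ with $\psi(s)=0$ for $|s|\le1$, $\psi(s)=1$ for $|s|\ge2$, and $0<\psi<1$ elsewhere. Put
$$\chi=1-\psi,\qquad\kappa=\frac1{32(1+\|\psi'\|_\infty)},\qquad\omega=\kappa/3,\qquad d'=\lfloor d/2\rfloor .$$
A *spiked matrix* is $A=W-3ww^\top$, where $w$ is a uniform unit vector in $\mathbb R^{d'}$ and $W=\frac{\omega}{2\sqrt{d'}}(X+X^\top)$ for an independent matrix $X$ with i.i.d. $N(0,1)$ entries. Thus $\sqrt{d'}\,W/\omega$ is standard Gaussian in the space of symmetric matrices with the Frobenius inner product. We say that $y$ *hits* $w$ if $\|y\|\le4$ and $|w^\top y|\ge\kappa$.

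### D.1 One hidden direction

**Lemma D.1.** *Suppose that in each round an algorithm chooses $B$ vectors $y$ of norm at most 4 and observes $Ay+N(0,\nu^2I/d')$ for each. Let $b=B\min\{1,\nu^{-2}\}$. If $k\ge1$ and $\log(2kB)\le\kappa^2d'/64$, then a hit occurs in the first $k$ rounds with probability at most $C_0^k(1+b)/d'$. Here $C_0\ge2$ is an absolute constant.*

*Proof.* Fix the random seed. Let $P_w^k$ be the law of the first $k$ rounds of answers given $w$. Let $P_0^k$ be their law when $A=W$. Put $I_k=\mathbb E_w\mathrm{KL}(P_w^k\|P_0^k)$.

Given $w$, the matrix $\Xi=\sqrt{d'}A/\omega$ is Gaussian with identity covariance and mean $\vartheta=-3\sqrt{d'}\,ww^\top/\omega$. After rescaling, round $l$ reveals $o_l=\mathcal L_l\Xi+N(0,I)$, where $\mathcal L_l\Xi$ lists the vectors $(\omega/\nu)\Xi y$ over the batch. Each $\mathcal L_l$ is determined by earlier answers. So after $l$ rounds the posterior of $\Xi$ is Gaussian, with covariance and mean
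$$\mathcal C_l=\Bigl(I+\sum_{i\le l}\mathcal L_i^*\mathcal L_i\Bigr)^{-1},\qquad\mathcal C_l\Bigl(\vartheta+\sum_{i\le l}\mathcal L_i^*o_i\Bigr).$$
Under $P_0$ the same holds with $\vartheta=0$.

Given the past, the two laws of $o_l$ are therefore Gaussian with common covariance $I+\mathcal L_l\mathcal C_{l-1}\mathcal L_l^*$, and their means differ by $\mathcal L_l\mathcal C_{l-1}\vartheta$. By the Woodbury identity, their divergence is $\frac12\langle\vartheta,(\mathcal C_{l-1}-\mathcal C_l)\vartheta\rangle$. The chain rule gives
$$I_k=\tfrac12\mathbb E\langle\vartheta,(I-\mathcal C_k)\vartheta\rangle .$$

Let $S_k=(\omega/\nu)^2\sum yy^\top$, summed over the first $k$ batches. Let $s_i$ be its eigenvalues, and put $\Pi_k=S_k(2I+S_k)^{-1}$. The operator $\sum_{i\le k}\mathcal L_i^*\mathcal L_i$ maps $\Xi$ to $(S_k\Xi+\Xi S_k)/2$. Hence, in an eigenbasis of $S_k$, the operator $I-\mathcal C_k$ multiplies entry $(i,j)$ by
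$$\frac{s_i+s_j}{2+s_i+s_j}\le\frac{s_i}{2+s_i}+\frac{s_j}{2+s_j}.$$
It follows that
$$I_k\le\frac{9d'}{\omega^2}\,\mathbb E[w^\top\Pi_kw].\tag{6}$$

We have $0\preceq\Pi_k\preceq I$ and $\mathrm{Tr}\,\Pi_k\le\min\{kB,\frac12\mathrm{Tr}S_k\}\le kb$. For a fixed $0\preceq\Pi\preceq I$ and $g\sim N(0,I)$, Jensen's inequality in $\|g\|^2$ gives
$$\mathbb E_we^{d'w^\top\Pi w/4}\le\mathbb Ee^{g^\top\Pi g/4}=\det(I-\Pi/2)^{-1/2}\le e^{\mathrm{Tr}\,\Pi/2}.$$
The matrix $\Pi_k$ is determined by the first $k-1$ rounds of answers. Apply (F1) to the joint law of $w$ and those answers, with the product of the uniform law and $P_0^{k-1}$ as reference. This gives
$$\tfrac{d'}4\,\mathbb E[w^\top\Pi_kw]\le I_{k-1}+kb/2 .$$
With (6), we get $I_k\le36\omega^{-2}(I_{k-1}+kb/2)$. Since $I_0=0$, induction yields $I_k\le(72\omega^{-2})^kb$.

Under the product law, (F5) bounds the probability of a hit by $2kBe^{-\kappa^2d'/32}\le e^{-\kappa^2d'/64}$. By (F1), the true probability is at most $64(I_k+\log2)/(\kappa^2d')$. ∎

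### D.2 The hard function

Write $x=(z,y)\in\mathbb R^{d-d'}\times\mathbb R^{d'}$, and let $N\le d/4$. Draw a uniformly random orthonormal family $v_1,\dots,v_N$ in $\mathbb R^{d-d'}$, and put $t_j=v_j^\top z$. Independently, draw i.i.d. spiked matrices $A_j=W_j-3w_jw_j^\top$. Call the draw *admissible* if $\|W_j\|\le\kappa$ for all $j$. Define
$$g_j(t)=\psi(t_{j-1}/2)\,\chi\Bigl(2\sum_{i\ge j}\psi(t_i)\Bigr),$$
$$U_j(y)=\tfrac12\chi(\|y\|)\,y^\top A_jy,\qquad V_j(y)=\chi(\|y\|/2)\,\psi(w_j^\top y/\kappa).$$
For $j=1$, the factor $\psi(t_{j-1}/2)$ is read as 1. Choose an absolute constant $\mu\in(0,1]$ with $\mu\|\nabla V_j\|\le1/4$ and $\mu\|\nabla^2V_j\|\le1/4$, and let
$$\Phi(x)=\sum_{j=1}^Ng_j(t)\,[U_j(y)-\mu t_jV_j(y)].$$
The gate $g_j$ activates the saddle $U_j$. A query that hits its escape direction $w_j$ can then reveal $v_j$, which leads to the next saddle.

If $g_j\ne0$, then $|t_i|<2$ for $i\ge j$, and $|t_{j-1}|>2$ if $j>1$. So at most one gate is nonzero at any point. All derivatives of a gate vanish wherever the gate does.

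Where $g_j\ne0$, the sum $\sum_{i\ge j}\psi(t_i)$ is less than 1. Its gradient is then bounded, because $\psi\ge0$ implies $\psi'^2\le2\|\psi''\|_\infty\psi$. Its second and third derivatives are diagonal in $t$ with bounded entries. Hence, for admissible draws, $\Phi$ and its first three derivatives are bounded by absolute constants.

Fix an absolute constant $\Lambda$ with $\|\nabla^2\Phi\|\le\Lambda-2$ for all admissible draws, and put $a=\mu/(2\Lambda+4)\le1/8$. Fix an even, smooth, compactly supported $\phi$ with $\phi=0$ on $[-a,a]$ and $\phi''(s)=-\Lambda\psi(s/a)$ on $[-4,4]$. With $R=C_1\sqrt N$, define
$$\Psi=\Phi+\sum_j\phi(t_j),\qquad F(x)=\Omega(\|x\|)+\chi(\|z\|/R)\,\Psi(x),$$
where $\Omega(0)=\Omega'(0)=0$ and $\Omega''(s)=\chi(s/(4R))$. In particular, $\Omega(s)=s^2/2$ on $[0,4R]$, and $\min\{s,4R\}\le\Omega'(s)\le8R$ for $s\ge0$.

**Lemma D.2.** *For a large enough absolute constant $C_1$, every admissible draw has the following properties.*

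1. *$F(0)-\inf F\le C_2N$ and $\|\nabla F\|\le C_2\sqrt N$. The second and third derivatives of $F$ are bounded by $C_2$, an absolute constant.*
2. *If $\|x\|\ge R$ or $|t_N|<a$, then $\|\nabla F(x)\|\ge\mu/2$ or $\lambda_{\min}(\nabla^2F(x))\le-1$.*

*Proof.* We have $|\Psi|\le CN$ and $\|\nabla\Psi\|\le C\sqrt N$, and the second and third derivatives of $\Psi$ are at most $C$. The $k$-th derivative of $\chi(\|z\|/R)$ is at most $CR^{-k}$ for $k\le3$. So for large $C_1$, the second term of $F$ has gradient norm at most $R/2$ and bounded second and third derivatives. The first term has the form $R^2\Omega_1(x/R)$ for a fixed smooth radial function $\Omega_1$ whose first three derivatives are bounded. Since $F(0)=0$, this proves part 1. It also gives $\|\nabla F(x)\|\ge R/2$ when $\|x\|\ge R$.

Now suppose $\|x\|<R$ and $|t_N|<a$. Near $x$ we have $F=\frac12\|x\|^2+\Psi$. If some $|t_i|$ lies in $[2a,4]$, the curvature along $v_i$ is at most $1-\Lambda+(\Lambda-2)=-1$.

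Otherwise, let $j-1$ be the largest index with $|t_{j-1}|>4$, taking $j=1$ if there is none. Then $j\le N$ and $|t_i|<2a$ for $i\ge j$. Thus $g_j=1$ near $x$, and the other gates vanish there. There are four cases.

- If $\|y\|\le1$, the curvature along $w_j$ is at most $1+\kappa-3+\frac14\le-1$.
- If $\|y\|\ge2$, then $\nabla U_j=0$, so $\|\nabla_yF\|\ge2-\frac14$.
- If $1<\|y\|<2$ and $|w_j^\top y|\le2\kappa$, then $\|A_jy\|\le8\kappa$. Hence $\|\nabla U_j\|\le(1+\|\psi'\|_\infty)8\kappa=\frac14$, and $\|\nabla_yF\|\ge\frac12$.
- If $1<\|y\|<2$ and $|w_j^\top y|>2\kappa$, then $V_j=1$. The derivative along $v_j$ is $t_j+\phi'(t_j)-\mu\le(2+\Lambda)a-\mu=-\mu/2$. ∎

### D.3 Completing the proof

**Step 1: scaling.** We may take $x_0=0$. Let $f(x)=(\rho\lambda^3/C_2)F(x/\lambda)$ with $\lambda=C_3\sqrt{\epsilon/\rho}$. Choose the absolute constant $C_3$ so large that
$$\frac{\rho\lambda^2\mu}{2C_2}>\epsilon,\qquad\frac{\rho\lambda}{C_2}>\sqrt{\rho\epsilon}.$$
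Put $N=\lfloor\Delta/(\rho\lambda^3)\rfloor$, so that $N\asymp\mathcal N$ and $N\le d/4$. For admissible draws, $f$ satisfies Assumption 1 and the stated Lipschitz bounds. No point covered by part 2 of Lemma D.2 corresponds to an $\epsilon$-second-order stationary point of $f$.

From now on we work with $F$. Its gradients are observed with noise $N(0,\varsigma^2I/d')$, where $\varsigma\ge c\sigma/\epsilon$. We treat the output as a query in round $K+1$, and let the algorithm continue arbitrarily after that.

**Step 2: an auxiliary run.** Obtain $F_j$ from $F$ by setting $t_i=0$ in $\Psi$ for all $i\ge j$. Obtain $F_j^+$ by setting $t_i=0$ for all $i>j$ and dropping the summands of $\Phi$ with index above $j$. Thus $F_j$ does not involve $v_j,\dots,v_N$, and $F_j^+$ involves only $(v_i,w_i,W_i)_{i\le j}$.

The auxiliary run uses the same seed and noise as the true run. It proceeds in stages $j=1,\dots,N$. In a round of stage $j$, the answers are determined as follows.

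- If no query has a $y$-part that hits $w_j$, all queries are answered using $\nabla F_j$.
- Otherwise, all queries are answered using $\nabla F_j^+$, and the stage ends.

Call a query in stage $j$ *regular* if $\|z\|\ge2R$, or if $|t_i|<a$ for all $i\ge j$. In the first case the cutoff and its gradient vanish. In the second case $F=F_j^+$ near the query, and also $F=F_j$ near it if it does not hit $w_j$. So the two runs agree as long as all queries are regular.

The event that a given round lies in stage $j$, and the queries of that round on this event, do not depend on $v_j,\dots,v_N$. Given the remaining randomness, each of these vectors is uniform on the unit sphere of a subspace of dimension at least $d/4$. By (F5) and a union bound, an irregular query occurs in the first $K+1$ rounds with probability at most
$$2(K+1)BN\exp\bigl(-da^2/(32R^2)\bigr).\tag{7}$$

**Step 3: the length of a stage.** Condition on the history before stage $j$ and on $(v_i,w_i,W_i)_{i<j}$. The pair $(w_j,W_j)$ and the future noise are independent of this information. The function $F_j$ is a known function plus $\frac12c_j(x)\,y^\top A_jy$, where
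$$c_j(x)=\chi(\|z\|/R)\,\psi(t_{j-1}/2)\,\chi(\|y\|)$$
is also known. The gradient of the unknown part is $M(x)A_jy$, where $M=c_j\iota+\frac12\nabla c_j\,y^\top$ and $\iota$ embeds $\mathbb R^{d'}$ in $\mathbb R^d$. We have $\|M\|\le C_4$ for an absolute constant $C_4$, and $M=0$ when $\|y\|\ge2$.

Put $\nu=\varsigma/C_4$. Until the first hit, the answers can be simulated from the oracle of Lemma D.1. To do so, multiply its answer by $M$, then add the known gradient and independent Gaussian noise of covariance $(\varsigma^2I-\nu^2MM^\top)/d'$. When $\|y\|>4$, the simulator submits the zero vector instead. The parameter $b$ of the lemma satisfies
$$b\le\frac{CB}{1+\sigma^2/\epsilon^2}=\frac{CdB}{B_*}.$$

Let $k_0$ be the largest positive integer with $C_0^{k_0}(1+b)\le d'/2$, or $k_0=0$ if there is none. Then
$$k_0+1\ge c\log\bigl(2+\min\{d,B_*/B\}\bigr).$$
Stage $j$ lasts at least $k_0+1$ rounds with conditional probability at least $1/2$. This is trivial if $k_0=0$. Otherwise it follows from Lemma D.1, whose hypothesis holds because $k_0\le d$ and $d\ge C\log(2dB)$.

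**Step 4: conclusion.** By the Azuma–Hoeffding inequality, the $N$ stages together last at least $N(k_0+1)/4$ rounds, except with probability $e^{-N/8}$. (If a stage never ends, count it and all later stages as long.) For suitable constants in the theorem, $N(k_0+1)/4\ge K+1$.

By (F5), the draw is inadmissible with probability at most $Ne^{-d'/2}$. Since $R^2=C_1^2N$, $\mathcal N\ge C$ and $d\ge C\mathcal N\log(2dB)$, these two failure probabilities and (7) sum to at most $1/10$.

Outside these events, the draw is admissible and the true output is a regular query of some stage $j\le N$. Hence it has $\|z\|\ge2R$ or $|t_N|<a$. By Lemma D.2 and Step 1, it does not give an $\epsilon$-second-order stationary point. Averaging over the draw yields one admissible $f$ on which the algorithm fails with probability at least $9/10$. ∎
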